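# The Trade-off between Size and Overlap of Simplicial Covers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simplicial cover of Horst, Thoai, and de Vries can replace an $n$-simplex by $n+2$ smaller subsimplices, at the price of covering some regions $n$ times. We determine how far this overlap can be reduced. Let a regular $n$-simplex be covered by subsimplices of smaller diameter, with no point interior to more than $k$ of them, where $1\le k\le n$. The least possible number of subsimplices lies between $\frac12k\,2^{c(n-1)/k}$ and $k\,2^{Cn/k}$, for absolute constants $c,C>0$. Thus linear size is possible exactly when $k=\Omega(n)$, and polynomial size exactly when $k=\Omega(n/\log n)$. For an explicit concave quadratic program, bounds of the same form hold for the number of subsimplices of the initial simplex needed to prove optimality by convex envelopes.

**Key words.** Concave minimization, branch and bound, simplicial covers, overlap, Brouwer degree, Lewis weights

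## 1. Introduction and Brief Survey of Related Results

This article determines how much the members of a small simplicial cover have to overlap. The question arises in branch and bound methods for the problem

(P) minimize $f(x)$, subject to $x\in D$,

where $f$ is concave and $D\subset\mathbb R^n$ is compact and convex. Such a method encloses $D$ in a simplex and refines it. On each simplex $S$ it underestimates $f$ by the affine function $\varphi_S$ that agrees with $f$ at the vertices. Convergence is usually obtained by making the diameters shrink.

The classical refinement is bisection of a longest edge (Horst, 1976). After $n$ rounds, which produce $2^n$ simplices, the diameter is at most $\sqrt3/2$ times the original one (Kearfott, 1978). The edgewise subdivision at the edge midpoints also has $2^n$ members (Edelsbrunner and Grayson, 2000). Dickinson (2014) discusses which partitioning rules force the diameters to zero.

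Horst, Thoai, and de Vries (1992) proposed to give up disjointness. Given an interior point $x^0$ of a simplex $M$ with vertices $v^i$, they form the points $s^i=v^i+\mu_i(x^0-v^i)$, where $\mu_i>1$. Their cover consists of the simplex $\bar M$ spanned by the $s^i$ and the corners $M_i$ which the facet hyperplanes of $\bar M$ cut from $M$. Suppose that $x^0$ is the barycenter and that $\mu_i=\mu<(n+1)/n$ for all $i$. Then $\bar M\subset M$, and in barycentric coordinates
$$M_i=\{x\in M:x_i\ge \mu/(n+1)\}.$$
So $n+2$ simplices suffice to reduce the diameter. However, any $n$ of the corners have a common interior point, and an algorithm may search the same region many times.

Overlapping refinements by regular simplices were studied by G.-Tóth, Hendrix, Casado, and García (2016), who found that they can generate fewer simplices than bisection. In discrete geometry, Below et al. (2000) and Bliss and Su (2005) compared the sizes of dissections, triangulations and covers of polytopes. We know of no earlier bound that depends on the amount of overlap. The usual topological tools do not directly give one: the Knaster–Kuratowski–Mazurkiewicz theorem concerns closed sets rather than their interiors, and the Sperner labelling argument of Bliss and Su needs simplices that meet face to face.

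Let $N(n,k)$ be the least number of $n$-simplices of smaller diameter which lie in a regular $n$-simplex and cover it, with no point interior to more than $k$ of them. We prove that
$$\frac k2\,3^{(n-1)/(8k)}\ \le\ N(n,k)\ \le\ k\,2^{35(n+1)/k}\qquad(1\le k\le n).\tag{1}$$
Hence the overlap $n$ of the above cover can be divided by any constant while the size stays linear, and by $\log n$ while the size stays polynomial. Neither statement can be improved in order of magnitude. Throughout, the members are required to lie in the simplex being covered.

Section 2 constructs the covers for the upper bound. They contract every simplex by a factor independent of its shape, so their repeated application is exhaustive.

Section 3 proves the lower bound. A degree argument finds members with a common interior point which together have many facets off the boundary of the covered simplex. This fact is then applied on a random face, in the spirit of the random restrictions of Furst, Saxe, and Sipser (1984).

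Finally, Section 4 shows that the lower bound survives the deletion of a protruding simplex $\bar M$ when the $\mu_i$ are bounded, and gives an instance of (P) with the same trade-off.

## 2. A Class of Covers with Small Overlap

Put $m=n+1$ and $[m]=\{1,\dots,m\}$. For a vector $x$ write $x(I)=\sum_{i\in I}x_i$, let $x_I$ be its restriction to $I$, and let $|x|$ be the sum of all its coordinates. We work with the regular simplex $\Delta=\operatorname{conv}\{e_1,\dots,e_m\}\subset\mathbb R^m$ and its faces $\Delta_I=\operatorname{conv}\{e_i:i\in I\}$. Interiors of simplices are taken in their affine hulls. Families may have repeated members, which are counted separately.

DEFINITION 2.1. An *inner cover* of a simplex is a finite family of subsimplices of the same dimension whose union is that simplex. The *overlap* of a family is the largest number of members with a common interior point. An inner cover of $\Delta$ is *contracting* if no member contains an edge of $\Delta$.

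The diameter of $\Delta$ is attained only by pairs of vertices. So $N(n,k)$ is the least size of a contracting inner cover with overlap at most $k$. Overlap one means a partition, not necessarily face to face.

LEMMA 2.1. *Let $\mathcal S$ be a finite family of $n$-simplices in $\Delta$, with overlap at most $k$, whose union is a neighborhood of $\Delta_I$ in $\Delta$. Then the traces $S\cap\Delta_I$ of some subfamily form an inner cover of $\Delta_I$ with overlap at most $k$.*

*Proof.* Let $\Delta'\supset\Delta_I$ be a facet of $\Delta$, and keep the members whose trace on $\Delta'$ has dimension $n-1$. These traces are closed and cover a dense subset of an open neighborhood of $\Delta_I$ in $\Delta'$. Hence they cover this neighborhood. If several traces have a common interior point, a small displacement into $\Delta$ gives a common interior point of the corresponding members. Repeat this step until $\Delta_I$ is reached. □

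LEMMA 2.2. *Let a convex cone $C$ of dimension $a$ be partitioned into $N$ simplicial cones. Intersect $C$ with a linear halfspace or a linear hyperplane that meets its relative interior. Then the intersection can be partitioned into at most $2^{a-1}N$ simplicial cones.*

*Proof.* Whenever a piece has two generators strictly on opposite sides of the hyperplane, split it at the point where the segment between them crosses the hyperplane. Each of the two new pieces has one generator fewer off the hyperplane. So an original piece yields at most $2^{a-1}$ pieces, each lying on one side. For a halfspace, keep the pieces in it. For a hyperplane not containing $C$, take the pieces on one side and keep their facets in the hyperplane. □

The next lemma is the main step of the construction. A cone with apex $e_j$ in the orthant contains only points with $x_j\ge1$. We therefore need a rule which finds a large coordinate $j$ of $x$ by comparisons that are unaffected by subtracting $e_j$. We round one weighted mean of $x$, and this rounding is the only source of overlap. A binary search then needs only comparisons of the required kind.

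LEMMA 2.3. *Let $q=2^d$ with $d\ge1$. There is a family of at most $2^{7q}$ sets $e_j+T$, where each $T$ is a $q$-dimensional simplicial cone contained in $\{w\in\mathbb R^q_+:w_j\ge|w|/(2q^2)\}$, which covers $\{x\in\mathbb R^q_+:|x|\ge2q^4\}$ and has overlap at most two.*

*Proof.* Let $c_1<\dots<c_q$ be the midpoints of the intervals at stage $d$ of the middle-thirds construction in $[0,1]$. An interval at stage $i<d$ determines the set $B$ of indices $r$ for which it contains $c_r$. Call $B$ a node, and let $c_B$ be the midpoint of the interval. Then
$$\tfrac16\,3^{-i}\le|c_r-c_B|\le\tfrac12\,3^{-i}\qquad(r\in B).\tag{2}$$
The left child of $B$ consists of the $r\in B$ with $c_r<c_B$, and the right child of the others.

Let $\varepsilon=q^{-4}$. For $\theta\in\varepsilon(\mathbb Z+\frac12)$ define the linear forms
$$u_\theta(w)=\sum_r c_rw_r-\theta|w|,$$
$$\omega_{\theta,B}(w)=\sum_{r\in B}(c_r-c_B)w_r-u_\theta(w)=\theta|w|-c_B\,w(B)-\sum_{r\notin B}c_rw_r .$$
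None of them vanishes identically; for $B=[q]$ this is because $\theta\ne\frac12$. The last expression shows that
$$\omega_{\theta,B}(x-e_j)\ \text{ has the same value for all }j\in B.\tag{3}$$

For $j\in[q]$ let $[q]=B_0\supset\dots\supset B_d=\{j\}$ be the path to $j$. Put $\eta_i=1$ if $B_{i+1}$ is the left child of $B_i$, and $\eta_i=-1$ otherwise. Define
$$T(j,\theta)=\{w\ge0:\ -\varepsilon|w|\le u_\theta(w)\le\varepsilon|w|,\quad \eta_i\,\omega_{\theta,B_i}(w)\le0\ \ (0\le i<d)\}.$$

*Part I (the coordinate $j$ is large).* Suppose that $v\ge0$, $|v|\ge\sigma\ge0$, and
$$\eta_i\sum_{r\in B_i}(c_r-c_{B_i})v_r\le\varepsilon\sigma\qquad(0\le i<d).\tag{4}$$
By (2), $v(B_i)\le4v(B_{i+1})+6\cdot3^i\varepsilon\sigma$. Hence
$$\sigma\le4^dv_j+6\varepsilon\sigma\sum_{i<d}12^i\le q^2v_j+\sigma/2,$$
and so $v_j\ge\sigma/(2q^2)$. In particular, this applies to every $v\in T(j,\theta)$ with $\sigma=|v|$.

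*Part II (covering).* Let $x\ge0$, $|x|\ge2q^4$, and $\sigma=|x|-1$. Choose $\theta$ within $\varepsilon/2$ of $(\sum_rc_rx_r-\frac12)/\sigma$. Then, for every $j$,
$$|u_\theta(x-e_j)|\le\varepsilon\sigma/2+1/2\le\varepsilon\sigma .$$
Descend from the root, going left at $B$ if the common value in (3) is nonpositive, and right otherwise. Let $j$ be the leaf reached. Then $w=x-e_j$ satisfies all inequalities defining $T(j,\theta)$, except possibly $w_j\ge0$. So (4) holds for $w$. It also holds for $x$, since $\eta_i(c_j-c_{B_i})<0$. Part I gives $x_j\ge\sigma/(2q^2)\ge1$, and hence $x\in e_j+T(j,\theta)$.

If $T(j,\theta)\neq\{0\}$, then $-\varepsilon<\theta<1+\varepsilon$, which leaves $q^4+2$ values of $\theta$. We discard the cones of dimension less than $q$. By closedness the remaining translates still cover.

*Part III (overlap).* Let $x$ be interior to $e_j+T(j,\theta)$ and to $e_{j'}+T(j',\theta')$, where $(j,\theta)$ precedes $(j',\theta')$ lexicographically. Then $\sigma=|x|-1>0$, and all defining inequalities are strict.

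We claim that $\theta<\theta'$. This is clear if $j=j'$. Otherwise let $B$ be the node where the two paths part. Then
$$\omega_{\theta,B}(x-e_j)<0<\omega_{\theta',B}(x-e_{j'}),$$
and by (3) the right side exceeds the left by $(\theta'-\theta)\sigma$. This proves the claim. Moreover,
$$2\varepsilon\sigma>u_\theta(x-e_j)-u_{\theta'}(x-e_{j'})=c_{j'}-c_j+(\theta'-\theta)\sigma\ge(\theta'-\theta)\sigma .$$
Therefore $\theta'-\theta=\varepsilon$. Three numbers cannot differ pairwise by exactly $\varepsilon$, so the overlap is at most two.

*Part IV (size).* Introduce variables $u^+,u^-\ge0$. Let $\tilde T\subset\mathbb R_+^{q+2}$ be defined by
$$\eta_i\Big(\sum_{r\in B_i}(c_r-c_{B_i})w_r-\tfrac12(u^+-u^-)\Big)\le0\qquad(0\le i<d).$$
The $i$-th inequality involves only $u^\pm$ and $w_{B_i}$. Start with the orthant in the variables $w_j,u^+,u^-$. For $i=d-1,\dots,0$, adjoin the nonnegative variables of $B_i\setminus B_{i+1}$, which keeps all pieces simplicial, and then impose the $i$-th inequality. By Lemma 2.2 this partitions $\tilde T$ into at most $\prod_{i<d}2^{|B_i|+1}=2^{2q-2+d}$ simplicial cones.

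The cone $T(j,\theta)$ is isomorphic to the section of $\tilde T$ by the two hyperplanes $u^\pm=\varepsilon|w|\pm u_\theta(w)$. An interior point of $T(j,\theta)$ lifts to an interior point of $\tilde T$, which justifies each use of Lemma 2.2. The two sections contribute factors $2^{q+1}$ and $2^q$. So $T(j,\theta)$ has a partition into at most $\frac q2\,2^{4q}$ simplicial cones. The total number of pieces is at most
$$q\,(q^4+2)\cdot\tfrac q2\,2^{4q}\le q^62^{4q}\le2^{7q},$$
since $q$ is a power of two. □

THEOREM 2.1. *For $1\le k\le n$ there is an inner cover of $\Delta$ with overlap at most $k$ and at most $k\,2^{35m/k}$ members, each of which lies in one of the corners*
$$\{x\in\Delta:x_j\ge\delta_k\},\qquad \delta_k=\frac{k^3}{500\,m^4}.$$

*Proof.* By Lemma 2.1 it suffices to construct a cover with these bounds for a simplex with at least $m$ vertices. We describe the cones over its members.

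Let $k\ge4$. Put $\ell=\lfloor k/2\rfloor$, and let $q$ be the least power of two with $\ell q\ge m$. Then $\ell\ge2$, $q\ge2$, $\ell q<2m$ and $q<5m/k$. Divide the coordinates of $\mathbb R^{\ell q}$ into $\ell$ blocks of size $q$, and put $\kappa=1/(2\ell q^4-1)$. For each block $Q$ and each set $e_j+T$ of Lemma 2.3 in $\mathbb R^Q$, take the cone
$$\{x\ge0:\ x_Q-\kappa\,x(Q^c)\,e_j\in T\}.\tag{5}$$
It is simplicial: its generators are those of $T$ and the vectors $e_r+\kappa e_j$ for $r\notin Q$. Each generator $v$ satisfies $v_j\ge|v|/(2\ell q^4)\ge\delta_k|v|$.

A point $x>0$ lies in (5) exactly when $x_Q/(\kappa\,x(Q^c))$ lies in $e_j+T$, and the same holds for interiors. So each block contributes at most two to the overlap. If $Q$ maximizes $x(Q)$, the rescaled point has coordinate sum at least $1/(\kappa(\ell-1))\ge2q^4$. Hence the cones cover the open orthant, and by closedness the whole orthant. Their number is at most $\ell\,2^{7q}\le k\,2^{35m/k}$.

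For $k\le3$, let $q$ be the least power of two with $q\ge m$. With the paths $B_i$ as before, the $q$ cones
$$\{w\ge0:\ w(B_{i+1})\ge w(B_i)/2\ \text{ for all } i\}$$
partition $\mathbb R^q_+$. On the cone belonging to $j$ we have $w_j\ge|w|/q\ge\delta_k|w|$. Imposing the inequalities from the leaf upwards, as in Part IV, partitions each cone into at most $4^q$ simplicial cones. The total is at most $q4^q\le2^{6m}\le k\,2^{35m/k}$. □

REMARK. The corners are homothetic to $\Delta$ with ratio $1-\delta_k$. Applied in barycentric coordinates, the cover therefore reduces the diameter of every simplex, in every norm, at least by this factor. The factor is $1-\Omega(1/n)$ when $k$ is proportional to $n$, which is the same order as for the barycentric cover in Section 1.

## 3. The Lower Bound

DEFINITION 3.1. The *core* $\Phi(S)$ of an $n$-simplex $S\subset\Delta$ is the set of indices $i$ such that at least two vertices of $S$ have a positive $i$-th coordinate.

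Equivalently, $i\in\Phi(S)$ if $S$ has no facet in the hyperplane $x_i=0$. For $r\notin\Phi(S)$, exactly one vertex has a positive $r$-th coordinate. Different such $r$ give different vertices, because the vertex matrix is nonsingular. After scaling, these vertices have the form
$$v^r=e_r+\xi^r,\qquad \xi^r\ge0,\quad\operatorname{supp}\xi^r\subset\Phi(S).\tag{6}$$
The remaining vertices are supported in $\Phi(S)$.

We shall use the $\ell_1$ weights of Lewis (1978), in the following form (Cohen and Peng, 2015, Definition 2.2 and Corollary 3.4). For a matrix $A$ of full column rank with nonzero rows $a_i^T$, there are unique numbers $g_i>0$ such that
$$g_i^2=a_i^T\Big(\sum_ja_ja_j^T/g_j\Big)^{-1}a_i .$$
Zero rows are given weight zero and omitted from such sums. The weights depend only on the column space $V\subset\mathbb R^m$ of $A$. We denote their vector by $g(V)$ and put $g(\{0\})=0$. After a change of basis of $V$,
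$$\sum_i a_ia_i^T/\|a_i\|=\mathrm{Id},\tag{7}$$
and every matrix satisfying (7) has weights $g_i=\|a_i\|$. Here $\|\cdot\|$ is the Euclidean norm.

LEMMA 3.1. (i) *We have $|g(V)|=\dim V$, and $g$ is continuous and semialgebraic on each Grassmannian.*

(ii) *If $V\subset\mathbb R^J$ and $W\subset\mathbb R^{[m]\setminus J}$, then $g(V)\in\mathbb R^J$ and $g(V\oplus W)=g(V)+g(W)$.*

(iii) *Let $W\subset V$ be a subspace, and suppose that $\sum_i|h_i|\le2\sum_{i\in\Phi}|h_i|$ for all $h\in W$. Then $\dim W\le2\sum_{i\in\Phi}g_i(V)$.*

*Proof.* Taking traces in (7) gives $|g(V)|=\dim V$. The $m\times d$ matrices satisfying (7) thus form a compact semialgebraic set, and they all have rank $d$. The graph of $g$ is a continuous semialgebraic image of this set, which proves (i). Block diagonal matrices give (ii).

For (iii), let $A$ satisfy (7), and let $P$ be the orthogonal projection onto $\{z:Az\in W\}$. Average the hypothesis over $h=APz$, with $z$ a standard Gaussian vector. This gives the second inequality in
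$$2\sum_{i\in\Phi}\|a_i\|\ge2\sum_{i\in\Phi}\|Pa_i\|\ge\sum_i\|Pa_i\|\ge\sum_i\frac{\|Pa_i\|^2}{\|a_i\|}=\operatorname{tr}P=\dim W.\qquad\square$$

Fix an inner cover $\mathcal S$ of $\Delta$. For each nonempty subfamily $\mathcal J$ with a common interior point, put
$$C_{\mathcal J}=\bigcap_{S\in\mathcal J}\operatorname{cone}S .$$
Let $\mathcal C$ be the family of these cones, indexed by $\mathcal J$. They are pointed and have dimension $m$. The symbol $\odot$ denotes coordinatewise multiplication.

LEMMA 3.2. *Let $F$ be a face of $C_{\mathcal J}$, let $x\in F$ with $x>0$, and put $g=g(x\odot F^\perp)$. Then*
$$|g|\le2\sum_{S\in\mathcal J}\ \sum_{i\in\Phi(S)}g_i .$$

*Proof.* Let $H_S$ be spanned by the normals of those facets of $\operatorname{cone}S$ which contain $F$. Then $F^\perp=\sum_{S\in\mathcal J}H_S$.

Fix $S$ and write $\Phi=\Phi(S)$. When $x$ is expanded in the generators of $\operatorname{cone}S$, the vector $v^r$ of (6) has coefficient $x_r>0$. So every facet containing $x$ contains $v^r$, and each $h\in H_S$ satisfies $h_r=-h^T\xi^r$ for $r\notin\Phi$. Consequently
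$$\sum_{r\notin\Phi}|h_r|x_r\le\sum_{i\in\Phi}|h_i|\sum_{r\notin\Phi}x_r\xi^r_i\le\sum_{i\in\Phi}|h_i|x_i .$$
Lemma 3.1(iii), applied to $x\odot H_S$, gives $\dim H_S\le2\sum_{i\in\Phi}g_i$. Sum over $S$ and use $|g|=\dim F^\perp$. □

Next we attach to each $C\in\mathcal C$ a variant of the normal map of complementarity theory (cf. Robinson, 1992). Every $z\in\mathbb R^m$ is uniquely a sum $x+u$ with $x\in C$, $u$ in the polar cone $C^\circ$, and $x^Tu=0$. For each face $F\ne C$, fix a vector $u_F$ in the relative interior of $C^\circ\cap F^\perp$. These vectors define a barycentric subdivision of $C^\circ$. Thus $u=\sum t_Fu_F$ with unique coefficients $t_F\ge0$ supported on a chain of faces.

The condition $x^Tu=0$ says that $x$ lies in every face of this chain. So $z\mapsto(x,t)$ is a piecewise linear homeomorphism from $\mathbb R^m$ onto the set of all such pairs. On the open set $U_C=\{z:x>0\}$ define
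$$\Psi_{C,y}(z)=y\odot x+\sum_Ft_F\;g(x\odot F^\perp).\tag{8}$$
The parameter $y$ ranges over the convex set
$$Y_C=\{y\ge0:\ y^Tx>0\text{ for all }x\in C\setminus\{0\}\},$$
which contains $\mathbf 1=(1,\dots,1)$. The map (8) is continuous and semialgebraic in $(z,y)$.

We say that a statement holds for *generic* $b$ if it holds for all $b>0$ outside a semialgebraic subset of $\mathbb R^m$ of dimension less than $m$. Recall that taking closures or semialgebraic images does not increase the dimension of a semialgebraic set (Bochnak, Coste, and Roy, 1998).

LEMMA 3.3. *For generic $b$ and every compact $Y\subset Y_C$, the set $\{(z,y)\in U_C\times Y:\Psi_{C,y}(z)=b\}$ is compact. Hence the Brouwer degree $\deg(\Psi_{C,y},U_C,b)$ is defined and does not depend on $y\in Y_C$.*

*Proof.* Summing the coordinates of the equation gives
$$y^Tx+\sum_Ft_F\operatorname{codim}F=|b|,$$
so the solutions are bounded. It remains to exclude a sequence of solutions with $(x,t)\to(x^*,t^*)$, where $J=\{i:x_i^*=0\}$ is not empty.

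Pass to a subsequence on which the chain of faces is fixed. For $F$ in this chain put $H_F=F^\perp\cap\mathbb R^J$. We may also assume that $x\odot F^\perp\to V_F$ and $x\odot H_F\to W_F$ in the respective Grassmannians.

The space $V_F$ contains $W_F\subset\mathbb R^J$ and $x^*\odot F^\perp\subset\mathbb R^{[m]\setminus J}$. These two subspaces have dimensions $\dim H_F$ and $\dim F^\perp-\dim H_F$, so $V_F$ is their direct sum. By Lemma 3.1(i) and (ii), the coordinates in $J$ of the equation yield
$$b_J=\sum_Ft_F^*\,g(W_F)=\lim\sum_Ft_F^*\,g(x_J\odot H_F).\tag{9}$$

The spaces $H_F$ form a chain. If the largest has dimension $d$, there are at most $d$ distinct nonzero ones. The vector $x_J$ is orthogonal to all of them, and $g(x_J\odot H_F)$ depends only on the ray through $x_J$. These rays range over a set of dimension at most $|J|-d-1$. So the sums on the right of (9), with arbitrary coefficients, form a semialgebraic set of dimension at most $|J|-1$. For generic $b$, the vector $b_J$ is outside its closure. There are only finitely many sets $J$ and chains, so such a sequence does not exist for generic $b$.

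The last assertion is the homotopy invariance of the degree. □

LEMMA 3.4. *For generic $b$, the sum $\sum_{C\in\mathcal C}\deg(\Psi_{C,\mathbf 1},U_C,b)$ is odd.*

*Proof.* Let $\mathcal E$ be the finite set of linear spans of faces of cones in $\mathcal C$. Call $x\in E\in\mathcal E$ *general in $E$* if $x>0$ and every member of $\mathcal E$ containing $x$ contains $E$. A *flag* is a sequence $\mathbb R^m=E_0\supset E_1\supset\dots\supset E_a$ in $\mathcal E$ with $\operatorname{codim}E_j=j$. For $x$ general in $E_a$, let $\nu(E_0,\dots,E_a;x)$ count the cones of $\mathcal C$ which contain $x$ and have faces spanning $E_0,\dots,E_a$.

We claim that $\nu$ is odd for $a=0$ and even for $a\ge1$. If $a=0$, then $x$ is interior to some number $j\ge1$ of the cones over members of $\mathcal S$ and lies outside the others. Hence $\nu=2^j-1$.

If $a\ge1$, choose points $x^+,x^-$ general in $E_{a-1}$, close to $x$ and on opposite sides of $E_a$. Consider a cone with faces spanning $E_0,\dots,E_{a-1}$, and let $F$ be the last of these faces. If $x$ is not on the relative boundary of $F$, then $F$ contains both or neither of $x^\pm$. Otherwise, since $x$ is general, exactly one facet of $F$ contains $x$, and this facet spans $E_a$. In that case $F$ contains exactly one of $x^\pm$. Therefore
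$$\nu(E_0,\dots,E_a;x)\equiv\nu(E_0,\dots,E_{a-1};x^+)+\nu(E_0,\dots,E_{a-1};x^-)\pmod2 .$$
By induction the two terms on the right have the same parity. This proves the claim.

A semialgebraic map is $C^1$ outside a closed set of smaller dimension. By Sard's theorem and Lemma 3.3, for generic $b$ each equation $\Psi_{C,\mathbf1}(z)=b$ has finitely many solutions, all of them regular. Their number is congruent to the degree modulo two.

The points $z$ belonging to a chain of $a$ faces, the smallest of which has codimension $c\ge a$, form a set of dimension $m-c+a$. So for generic $b$ every solution has $c=a$, which means that the spans of its chain form a flag. Likewise, its point $x$ is general in $E_a$. The equation then reads
$$b=x+\sum_{j=1}^at_j\,g(x\odot E_j^\perp),\qquad t_j>0,\tag{10}$$
and no longer refers to $C$. Thus the total number of solutions, over all $C\in\mathcal C$, is the sum of $\nu(E_0,\dots,E_a;x)$ over all flags, general points and coefficients satisfying (10). The only term with $a=0$ has $x=b$ and is odd. All other terms are even. □

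THEOREM 3.1. *Let $\mathcal S$ be an inner cover of $\Delta$ in which every member misses at least $d$ vertices of $\Delta$. Then some subfamily $\mathcal J$ with a common interior point satisfies*
$$\sum_{S\in\mathcal J}|\Phi(S)|\ge d/2 .$$

*Proof.* Choose a generic $b$ with $|b_i-1|<1/(3m|\mathcal S|)$ for all $i$. By Lemma 3.4 the degree is nonzero for some $C=C_{\mathcal J}$. Fix $S_0\in\mathcal J$, and put
$$\Phi_0=\Phi(S_0),\qquad Z=\{r\notin\Phi_0:e_r\notin S_0\}.$$
Then $|Z|+|\Phi_0|\ge d$. Let $y$ be the indicator vector of $[m]\setminus Z$. By (6), no vertex of $S_0$ is supported in $Z$, so $y\in Y_C$. By Lemma 3.3 the equation $\Psi_{C,y}(z)=b$ has a solution.

Write this equation as $b=y\odot x+G$. Then $0\le G\le b$ and $G(Z)=b(Z)$. Lemma 3.2, applied to each term of $G$, gives
$$b(Z)+G(\Phi_0)\le|G|\le2\sum_{S\in\mathcal J}G(\Phi(S)).$$
Adding the inequality $(b-G)(\Phi_0)\le2\sum_{S\in\mathcal J}(b-G)(\Phi(S))$, we obtain
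$$b(Z)+b(\Phi_0)\le2\sum_{S\in\mathcal J}b(\Phi(S)).$$
Replacing $b$ by $\mathbf1$ changes the difference of the two sides by less than one and makes both sides integers. Hence $|Z|+|\Phi_0|\le2\sum_{S\in\mathcal J}|\Phi(S)|$. □

It remains to show that a single simplex has a large core on only a few faces. Say that $S$ *survives* on $I\neq\emptyset$ if $\dim(S\cap\Delta_I)=|I|-1$. In that case let $\phi_S(I)$ be the size of the core of $S\cap\Delta_I$ as a subsimplex of $\Delta_I$.

LEMMA 3.5. *For every $n$-simplex $S\subset\Delta$ we have $\sum_I3^{\phi_S(I)/2}\le2^m$, where the sum is over the sets $I$ on which $S$ survives.*

*Proof.* The determinant of the vertex matrix has a nonzero term, so the vertices can be numbered $v^1,\dots,v^m$ with $v^r_r>0$. Form a digraph on $[m]$ with an arc $r\to i$ whenever $r\ne i$ and $v^r_i>0$. A vertex $v^r$ can lie in $\Delta_I$ only if $r\in I$. Hence $S$ survives on $I$ exactly when no arc leaves $I$. In that case $\phi_S(I)$ counts the elements of $I$ which receive an arc from $I$.

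Consider the subsets $X\subset I$ for which the set of nodes reachable from $X$, including $X$, is $I$. These are the subsets meeting every strong component of $I$ that no arc from the rest of $I$ enters. Such a component of size one offers one choice and contributes nothing to $\phi_S(I)$. Such a component of size $a\ge2$ offers $2^a-1\ge3^{a/2}$ choices. Every other element of $I$ offers two choices.

So there are at least $3^{\phi_S(I)/2}$ such subsets $X$. Each $X\subset[m]$ determines its set $I$, which proves the lemma. □

THEOREM 3.2. *Let $\mathcal S$ be an inner cover of $\Delta$ with overlap at most $k$.*

(i) *If $\mathcal S$ is contracting, then $|\mathcal S|\ge k\,(3^{(n-1)/(8k)}-1)$.*

(ii) *Let $[m]$ be divided into sets $L$ and $R$ whose sizes differ by at most one. If no member contains an edge $[e_i,e_j]$ with $i\in L$ and $j\in R$, then $|\mathcal S|\ge k\,(3^{n/(32k)}-1)$.*

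*Proof.* For $I\subset[m]$ put $d(I)=\min_{S\in\mathcal S}|\{i\in I:e_i\notin S\}|$. Let $I\ne\emptyset$. By Lemma 2.1 and Theorem 3.1, applied to $\Delta_I$, there are at most $k$ members surviving on $I$ whose numbers $\phi_S(I)$ add up to at least $d(I)/2$. Pad this list with zeros to length $k$. Convexity of $3^{t/2}-1$ gives
$$\sum_{S\text{ survives on }I}3^{\phi_S(I)/2}\ \ge\ k\,\big(3^{d(I)/(4k)}-1\big).$$
For $I=\emptyset$ both sides are zero. Now average over a uniformly random $I\subset[m]$. Lemma 3.5 and Jensen's inequality yield
$$|\mathcal S|\ge k\,\big(3^{\mathbb E\,d(I)/(4k)}-1\big).$$

In case (i), $d(I)\ge|I|-1$, so $\mathbb E\,d(I)\ge(n-1)/2$.

In case (ii), fix $\lfloor m/2\rfloor$ disjoint pairs, each with one element in $L$ and one in $R$. Then $d(I)$ is at least the number of pairs contained in $I$, so $\mathbb E\,d(I)\ge\lfloor m/2\rfloor/4\ge n/8$. □

COROLLARY 3.1. *The inequalities (1) hold. Consequently, for $1\le k=k(n)\le n$, we have $N(n,k)=O(n)$ if and only if $k=\Omega(n)$, and $N(n,k)=n^{O(1)}$ if and only if $k=\Omega(n/\log n)$.*

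*Proof.* The upper bound is Theorem 2.1. A contracting cover needs a separate member for each vertex of $\Delta$, so $N(n,k)\ge k$. Adding this to Theorem 3.2(i) gives the lower bound. Both equivalences follow from (1). □

## 4. Algorithmic Aspects and Illustrative Example

In the algorithm of Horst, Thoai, and de Vries the simplex $\bar M$ is deleted, so it may protrude from $M$. When the factors $\mu_i$ are bounded, this changes only the constants in the exponent of the lower bound.

COROLLARY 4.1. *Let $\bar M$ be formed from $\Delta$, any interior point $x^0$, and factors $1<\mu_i\le\mu$. Let $\mathcal S$ be a finite family of $n$-simplices in $\Delta$ which covers $\Delta\setminus\bar M$, has overlap at most $k$, and has no member containing an edge of $\Delta$. Then*
$$|\mathcal S|\ge k\,\big(3^{(m/\mu-3)/(8k)}-1\big).$$

*Proof.* We may assume that $m/\mu>3$. The vertices of $\bar M$, and hence all its points, satisfy $x\le\mu x^0$. Let $I$ index the $\lceil m/\mu\rceil-1$ smallest coordinates of $x^0$. Then $\mu\,x^0(I)<1$, so the compact set $\bar M$ misses $\Delta_I$. Apply Lemma 2.1, and then Theorem 3.2(i) to $\Delta_I$. □

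A branch and bound method need not shrink every simplex, since it only has to delete them all. The following example shows that the same trade-off governs this task.

Identify $\mathbb R^n$ with the affine hull of $\Delta$. Take $L,R$ as in Theorem 3.2(ii), put $\delta=1/(500m^4)$, and consider the problem
$$\begin{aligned}\text{minimize}\quad&f(x)=-\sum_{i\in L}x_i^2-(1+\delta)\sum_{j\in R}x_j^2\\ \text{subject to}\quad&x\in D=\{x\in\Delta:\ x_j\le\delta/2\ \ (j\in R)\}.\end{aligned}\tag{11}$$
Fix a tolerance $0\le\varepsilon_1<\delta^2/2$. Call an inner cover of $\Delta$ a *certificate* if every member $S$ satisfies $\varphi_S\ge\min f(D)-\varepsilon_1$ on $S\cap D$.

Suppose that a method starts from $\Delta$ and replaces simplices by inner covers. Suppose also that it deletes a simplex only if it misses $D$, or if its convex envelope bound is at least an incumbent value minus $\varepsilon_1$. When the method terminates, its deleted simplices form a certificate, whatever its selection and refinement rules are.

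THEOREM 4.1. (i) *For $1\le k\le n$, the least size of a certificate for (11) with overlap at most $k$ lies between $k\,(3^{n/(32k)}-1)$ and $k\,2^{35(n+1)/k}$.*

(ii) *For all sufficiently large $n$, the algorithm of Horst, Thoai, and de Vries (1992), started with $M_0=\Delta$ and a suitable interior point $p$, solves (11) with its first cover of $n+2$ simplices.*

*Proof.* Let $i\in L$. The corner $\{x\in\Delta:x_i\ge\delta\}$ has vertices $e_i$ and $\delta e_i+(1-\delta)e_r$ for $r\ne i$. At the latter,
$$-f\le\delta^2+(1+\delta)(1-\delta)^2=1-\delta+\delta^3<1 .$$
So $f\ge-1$ on this corner. The corresponding corners with index in $R$ miss $D$. The $m$ corners cover $\Delta$, and $e_i\in D$ for $i\in L$. Hence $\min f(D)=-1$. Since $\delta_k\ge\delta$, the covers of Theorem 2.1 are certificates.

Conversely, let $S\subset\Delta$ contain $[e_i,e_j]$, where $i\in L$ and $j\in R$. Then $e_i$ and $e_j$ are vertices of $S$. At the feasible point $(1-\delta/2)e_i+(\delta/2)e_j$ we get
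$$\varphi_S=-1-\delta^2/2<-1-\varepsilon_1 .$$
So Theorem 3.2(ii) applies to every certificate, and (i) follows.

For (ii), take $p_j=2\delta/5$ for $j\in R$, and let the remaining coordinates of $p$ be equal. Step 0.2 of the algorithm finds the points $e_i$ for $i\in L$, so the incumbent value is $-1$. For each $j\in R$ it also finds the point of $[p,e_j]$ with $x_j=\delta/2$. No other constraint is active there, so the outer approximation of Step 0.3 equals $D$.

Step 0.4 produces points $s^r=p+t_r(p-e_r)$ with $t_r>0$ and $f(s^r)=-1$. The function $\sqrt{-f}$ is a norm on $\mathbb R^m$. As $n\to\infty$, the norm of $p$ tends to zero and the norms of the $e_r$ tend to one. Hence $t_r\to1$ uniformly in $r$. Define the linear form
$$\lambda(x)=\frac{\sum_r(1+1/t_r)\,x_r}{\sum_rp_r/t_r}.$$
Direct substitution gives $\lambda(s^r)=1+t_r$ and $\lambda(p)>1$. Since $s^r_i=(1+t_r)p_i$ for $i\ne r$, the corners of the cover are
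$$M_i=\{x\in\Delta:\ x_i\ge p_i\lambda(x)\}.$$

On $\Delta$ the form $\lambda$ tends uniformly to two, so $\lambda>5/4$ for large $n$. Then $M_j$ misses $D$ for $j\in R$, while $M_i\subset\{x:x_i\ge\delta\}$ for $i\in L$. Finally, $\varphi_{\bar M}\equiv-1$. Thus all $n+2$ simplices are deleted in Step 1.1. □

REMARKS. (1) In part (ii) the simplex $\bar M$ protrudes from $\Delta$. The corners $\{x\in\Delta:x_i\ge\delta\}$ show that a certificate of linear size also exists inside $\Delta$. By part (i), every certificate of linear size has overlap $\Omega(n)$, and every certificate of polynomial size has overlap $\Omega(n/\log n)$.

(2) Apart from the simplex $\bar M$ in Corollary 4.1, our lower bounds do not treat members that protrude from the covered simplex. They use this restriction through (6).

(3) The constants in (1) have not been optimized. The results concern growth with the dimension, and no claim is made about the numerical efficiency of the covers of Section 2 for small $n$.
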